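# Distributionally Robust Regret-Optimal Control with Bounded Communication Delays: Gain Elimination and Approximate Synthesis in Near-Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributionally robust regret-optimal (DRRO) control over a horizon $T$, with affine purified output feedback and a 2-Wasserstein ball with unrestricted support. For centralised control and an absolutely continuous nominal distribution, Yan and Scherer eliminated the feedback gain from the associated semidefinite program (SDP). We extend their theorem to every sparsity pattern of the gain and every nominal distribution with finite second moments. Only the gains outside a nested subpattern remain in the SDP. Under bounded communication delays, these are $O(T)$ of the $\Theta(T^2)$ gains. This order is optimal if the nominal covariance is nonsingular and the benchmark gain has full row rank: unless the delay pattern is nested, every exact description of the reduced feasible set by non-strict linear matrix inequalities (LMIs), of any size, needs $\Omega(T)$ auxiliary variables. For bounded delays and fixed stage dimensions, we also compute an affine controller within a factor $1+\epsilon$ of the best one in $O(\epsilon^{-4}T^3\log^9T)$ exact arithmetic operations. This bound covers the centralised case and is uniform in the plant, weights, radius and nominal distribution.

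## 1. INTRODUCTION

Distributionally robust control protects a design against every noise distribution in an ambiguity set. For 2-Wasserstein balls and quadratic losses, the worst-case expectation has a finite-dimensional dual (Kuhn et al., 2019), so affine controllers can be found by semidefinite programming. When the noise may be correlated over time, the standard programs have $\Theta(T^2)$ variables.

Regret measures a controller against a benchmark that knows the disturbances in advance. Al Taha et al. (2023) introduced DRRO control, and Hajar et al. (2023) treated partial observations. The closest work to ours is Yan and Scherer (2025, Theorem 11). Using a triangular projection lemma, they replace the feedback gain by $T+1$ strict LMIs in a scalar $\gamma$ and a matrix $X$. Their theorem assumes a centralised controller and an absolutely continuous nominal distribution, and it yields almost optimal controllers. They leave the scalability of the reduced program to future work.

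For a related filtering SDP, Kargin et al. (2024, Corollary 3.6) state an interior-point complexity of $\tilde O(T^6\log(1/\epsilon))$. Nylöf et al. (2026) give a Frank–Wolfe method for centralised worst-case cost minimisation. It assumes a nonsingular nominal covariance, and its rates rest on smoothness constants of the instance. Fiechtner and Blanchet (2026) eliminate the policy coefficients in a different model, with independent and identically distributed disturbances.

*Summary of contributions:* Theorem 7 extends the elimination to arbitrary information patterns and nominal distributions, and it reconstructs an exactly optimal affine controller. Under two rank conditions, it also bounds from below the number of variables that any LMI description of the reduced feasible set must retain. Complete elimination is then possible if and only if the pattern is nested. For bounded delays, the two bounds have the same order in $T$.

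Theorem 10 gives an approximate synthesis method for bounded delays. At fixed accuracy and stage dimensions, it costs as much as one dense Cholesky factorisation of the nominal covariance, up to logarithmic factors. It needs no stability, conditioning or structural assumption on the data. To our knowledge, no such uniform bound has been published even for centralised control.

*Notation:* The spectral, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$, and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\dagger$ for the pseudoinverse, $e_i$ for coordinate vectors, and $*$ for blocks determined by symmetry. Cholesky factors $L$ of $LL^\top$ are lower triangular.

## 2. PROBLEM FORMULATION

### 2.1 System Description

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Hx_t+v_t,\qquad t=0,\dots,T-1,$$
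with state, input and output dimensions $n_x,n_u,n_y$. Stacking trajectories, with $x_0$ included in $w$, gives $x=Fu+Gw$ and $y=Cx+v$. Put $N_u:=Tn_u$, $N_y:=Tn_y$ and $\xi:=\mathrm{col}(w,v)\in\mathbb R^n$.

The distribution of $\xi$ belongs to
$$\mathcal P:=\{\mathbb P\text{ on }\mathbb R^n: W_2(\mathbb P,\mathbb P_0)\le r\},\qquad r>0,$$
where $W_2$ is the 2-Wasserstein distance for the Euclidean norm. The nominal distribution $\mathbb P_0$ has mean $\mu_0$ and finite covariance $\Sigma_0=\Lambda\Lambda^\top$, with $\Lambda\in\mathbb R^{n\times n}$. It may be discrete, and $\Sigma_0$ may be singular.

### 2.2 Controller Parameterisation

The purified output is $\eta:=y-CFu=M\xi$, where $M:=(CG\ \ I)$ has full row rank. A *pattern* $\mathcal S$ is a set of scalar positions in the block lower triangular part of an $N_u\times N_y$ matrix. We use controllers
$$u=K\eta+g,\qquad K\in\mathcal K:=\{K:K_{ij}=0\text{ for }(i,j)\notin\mathcal S\}.$$

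In a *delay pattern with bound $d$*, input channel $k$ at time $t$ may use output channel $l$ at time $s$ exactly when $s\le t-d_{kl}$. Here the $d_{kl}\in\{0,\dots,d\}$ are fixed. Yan and Scherer (2025) treat $d=0$.

The pattern constrains the use of purified outputs. If $KCFK\in\mathcal K$ for all $K\in\mathcal K$, these controllers are exactly the affine feedbacks from $y$ with the same pattern (Rotkowitz and Lall, 2006). This holds for every plant when $d\le1$. Our proofs do not use it.

### 2.3 Control Problem

The cost is $x^\top J_xx+u^\top J_uu$, with $J_x\succeq0$ and $J_u\succ0$ possibly dense. Define
$$D:=J_u+F^\top J_xF,\qquad K^\star:=-D^{-1}F^\top J_xG,\qquad N:=(K^\star\ \ 0).$$
The optimal noncausal input is $K^\star w$, and we exclude the trivial case $K^\star=0$. Factor $D=\Delta^\top\Delta$ with $\Delta$ lower triangular, and put $\Theta(K):=\Delta(KM-N)$. Completing the square shows that the regret is $\|\Theta(K)\xi+\Delta g\|^2$. The DRRO problem is
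$$V^\star:=\inf_{K\in\mathcal K,\,g}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\|\Theta(K)\xi+\Delta g\|^2. \tag{1}$$

## 3. WORST-CASE EXPECTATION PROBLEM

Let $V(\Theta):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\|\Theta(\xi-\mu_0)\|^2$. For $\theta\in(0,1)$, define the linear map
$$\mathcal A_\theta(\Theta):=\begin{pmatrix}\theta^{-1/2}\,\mathrm{vec}(\Theta\Lambda)&\ \ r(1-\theta)^{-1/2}\,I_n\otimes\Theta\end{pmatrix}.$$
The next lemma restates known Wasserstein duality in two forms; see Kuhn et al. (2019) and Nietert and Kuhn (2026). We include a proof that covers every nominal distribution.

**Lemma 1.** *The value $V(\Theta)$ is the infimum of $\gamma(r^2-\mathrm{Tr}\,\Sigma_0)+\mathrm{Tr}\,X$ subject to*
$$\begin{pmatrix}X&*\\ \gamma\Lambda&\gamma I-\Theta^\top\Theta\end{pmatrix}\succeq0. \tag{2}$$
*Moreover, $V(\Theta)=\inf_{0<\theta<1}\|\mathcal A_\theta(\Theta)\|^2$.*

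**Proof.** Put $P:=\Theta^\top\Theta$ and $\lambda:=\|P\|$. For $\gamma>\lambda$, let
$$h(\gamma):=\gamma r^2+\gamma\,\mathrm{Tr}\big(P(\gamma I-P)^{-1}\Sigma_0\big).$$
For all vectors $z,z_0$,
$$z^\top Pz\le\gamma\|z-z_0\|^2+\gamma z_0^\top P(\gamma I-P)^{-1}z_0,$$
with equality at $z=\gamma(\gamma I-P)^{-1}z_0$. Integrating over a coupling, with both variables centred at $\mu_0$, gives $V(\Theta)\le\inf h$.

We have $h'(\gamma)=r^2-\|P(\gamma I-P)^{-1}\Lambda\|_F^2$. Suppose $h'(\gamma)\ge0$, and let $e$ be a unit eigenvector of $P$ for $\lambda$. The transport map
$$z_0\mapsto\gamma(\gamma I-P)^{-1}z_0+\sqrt{h'(\gamma)}\,e$$
costs $r^2$ and gives expected loss $h(\gamma)-(\gamma-\lambda)h'(\gamma)$. If $h'$ has a zero, choose that point. Otherwise $0<h'\le r^2$ throughout, and we let $\gamma\downarrow\lambda$. Hence $V(\Theta)=\inf h$.

For $\gamma>\lambda$, a Schur complement shows that the smallest objective value under (2) is $h(\gamma)$. If $(\gamma,X)$ satisfies (2), so does $(\gamma+\tau,X+\tau\Lambda^\top\Lambda)$ for $\tau>0$, at an extra cost $\tau r^2$. The boundary case $\gamma=\lambda$ therefore does not change the infimum.

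Finally, let $c>0$ and $\gamma=c(1-\theta)/r^2$. By another Schur complement, $\mathcal A_\theta(\Theta)\mathcal A_\theta(\Theta)^\top\prec cI$ holds if and only if $\gamma>\lambda$ and $h(\gamma)<c$. Every pair with $\gamma>\lambda$ and $h(\gamma)<c$ arises in this way, from $\theta=1-\gamma r^2/c\in(0,1)$. This proves the last claim. ∎

## 4. DISTRIBUTIONALLY ROBUST REGRET-OPTIMAL CONTROL

### 4.1 SDP Reformulation

Following Yan and Scherer (2025), define
$$Q(\gamma,X,K):=\begin{pmatrix}X&*&*\\ \gamma\Lambda&\gamma I&*\\ 0&KM-N&D^{-1}\end{pmatrix}.$$

**Lemma 2.** *We have*
$$V^\star=\min_{K\in\mathcal K}V(\Theta(K))=\min_{\gamma,\,X,\,K\in\mathcal K}\big\{\gamma(r^2-\mathrm{Tr}\,\Sigma_0)+\mathrm{Tr}\,X:\ Q(\gamma,X,K)\succeq0\big\}. \tag{3}$$
*For each $K$, an optimal offset is $g=-(KM-N)\mu_0$.*

**Proof.** The squared Wasserstein distance is the squared distance between the means plus the squared distance between the centred distributions. Thus, if $\mathbb P\in\mathcal P$ has mean $\mu_0+z$, its translate with mean $\mu_0-z$ also lies in $\mathcal P$. The average of their expected regrets is
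$$\mathbb E_{\mathbb P}\|\Theta(K)(\xi-\mu_0)\|^2+\|\Theta(K)\mu_0+\Delta g\|^2.$$
The stated offset is therefore optimal, with value $V(\Theta(K))$. Lemma 1 and a Schur complement give (3) with infima.

Inequality (2) implies $\gamma\ge\|\Theta(K)\|^2$. Congruence with $\mathrm{col}(I,-\Lambda)$ also gives $X\succeq\gamma\Lambda^\top\Lambda$. The objective equals $\gamma r^2+\mathrm{Tr}(X-\gamma\Lambda^\top\Lambda)$, and $M$ has full row rank. Feasible sublevel sets are therefore compact, so the infima are attained. ∎

### 4.2 Elimination of the Decision Variable $K$

**Definition 3.** A *crossing* of $\mathcal S$ is a pair $(i,j),(i',j')\in\mathcal S$ with $(i,j'),(i',j)\notin\mathcal S$. A pattern is *nested* if it has no crossing or, equivalently, if its row supports are totally ordered by inclusion. Crossings are *disjoint* if no two of them share a row or a column.

Fix a nested pattern $\mathcal S_0\subseteq\mathcal S$ with distinct row supports $\mathcal J_1\subset\dots\subset\mathcal J_q$. Let $\mathcal I_l$ be the set of rows whose support in $\mathcal S_0$ is contained in $\mathcal J_l$, and put $\mathcal I_0=\mathcal J_0=\emptyset$.

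The change of coordinates from $(w,v)$ to $(w,\eta)$ makes $Q$ congruent to
$$\tilde Q:=\begin{pmatrix}X&*&*\\ \gamma\Xi^\top\Lambda&\gamma\Xi^\top\Xi&*\\ 0&(-K^\star\ \ K)&D^{-1}\end{pmatrix},\qquad \Xi:=\begin{pmatrix}I&0\\-CG&I\end{pmatrix}.$$
We call the coordinates of the last block the input coordinates. Let $Q_l$ be the principal submatrix of $\tilde Q$ obtained by deleting the $\eta$-coordinates in $\mathcal J_l$ and the input coordinates outside $\mathcal I_l$. No gain indexed by $\mathcal S_0$ appears in any $Q_l$.

The following non-strict elimination lemma is an instance of band matrix completion (Dym and Gohberg, 1981; Grone et al., 1984).

**Lemma 4.** *Fix $\gamma$, $X$ and the gains outside $\mathcal S_0$. The gains in $\mathcal S_0$ can be chosen so that $Q\succeq0$ if and only if $Q_0,\dots,Q_q\succeq0$.*

**Proof.** Necessity holds because the $Q_l$ are principal submatrices of $\tilde Q$.

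For sufficiency, suppose that the gains in rows $\mathcal I_{l-1}$ have been chosen so that the submatrix on all non-input coordinates and $\mathcal I_{l-1}$ is positive semidefinite. For $l=1$, this is $Q_0\succeq0$. Add the coordinates $\mathcal I_l\setminus\mathcal I_{l-1}$. Partition the enlarged matrix into blocks $(P_{ab})_{a,b=1}^3$, where the first group of coordinates is $\mathcal J_l$ and the third is $\mathcal I_l\setminus\mathcal I_{l-1}$.

The submatrix on groups 1 and 2 is positive semidefinite by induction. The submatrix on groups 2 and 3 is $Q_l$. The block $P_{31}$ consists exactly of the free gains in the new rows. Set
$$P_{31}:=P_{32}P_{22}^\dagger P_{21}. \tag{4}$$
The ranges of $P_{21}$ and $P_{23}$ lie in that of $P_{22}$. With (4), the generalised Schur complement of $P_{22}$ is block diagonal, and both of its blocks are positive semidefinite. This completes the induction. ∎

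We next ask whether other LMIs could eliminate more variables. Define
$$\mathcal F:=\{(\gamma,X):Q(\gamma,X,K)\succeq0\text{ for some }K\in\mathcal K\}.$$
Let $m(\mathcal S)$ be the least $m$ for which
$$\mathcal F=\{(\gamma,X):\mathcal L(\gamma,X,\zeta)\succeq0\text{ for some }\zeta\in\mathbb R^m\}$$
with $\mathcal L$ affine and symmetric-matrix-valued. The size of $\mathcal L$ is unrestricted, and its coefficients may depend on the problem data in any way.

A face of a convex set is *exposed* if it is the zero set, within that set, of an affine function that is nonnegative on the set. A *spectrahedron* is the solution set of a non-strict LMI. Every nonempty face of a spectrahedron is exposed (Ramana and Goldman, 1995). Chains of faces are known to bound the matrix size of a lift (Fawzi et al., 2022). We use chains of non-exposed faces to bound its number of variables.

**Lemma 5.** *Let $\mathcal C_0\supset\dots\supset\mathcal C_\nu$ be nonempty convex sets, each a non-exposed face of its predecessor. If $\mathcal C_0$ is the image of a spectrahedron under a projection $\pi$ that deletes $m$ coordinates, then $m\ge\nu$.*

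**Proof.** Let $\mathcal Z_k$ be the preimage of $\mathcal C_k$ in the spectrahedron. It is a face, so some affine function $\varphi_k$ exposes it. Let $\mathcal V_k$ be the intersection of $\ker\pi$ with the direction space of $\mathrm{aff}\,\mathcal Z_k$. Then $\mathcal V_k\subseteq\mathcal V_{k-1}$.

Suppose that equality holds. The linear part of $\varphi_k$ then vanishes on $\mathcal V_{k-1}$, so the restriction of $\varphi_k$ to $\mathrm{aff}\,\mathcal Z_{k-1}$ factors through $\pi$. The resulting function exposes $\mathcal C_k$ in $\mathcal C_{k-1}$, a contradiction. All the inclusions are therefore strict, and $m\ge\dim\mathcal V_0\ge\nu$. ∎

**Assumption 1.** The covariance $\Sigma_0$ is nonsingular, and $K^\star$ has full row rank.

The first condition holds if $\mathbb P_0$ is absolutely continuous. The second holds if $J_x\succ0$ and $B$ has full column rank. We need Assumption 1 only for the lower bound.

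**Lemma 6.** *Under Assumption 1, if $\mathcal S$ has $\nu$ disjoint crossings, then $m(\mathcal S)\ge\nu$.*

**Proof.** *Step 1: a slice of $\mathcal F$.* Fix $\gamma>\|\Delta N\|^2$, and put
$$\Omega:=\begin{pmatrix}\gamma I&*\\-N&D^{-1}\end{pmatrix}\succ0,\qquad E_K:=\begin{pmatrix}0&*\\KM&0\end{pmatrix},\qquad U=\begin{pmatrix}U_1\\U_2\end{pmatrix}:=-\Omega^{-1}\begin{pmatrix}\gamma\Lambda\\0\end{pmatrix}.$$
With $W:=X-U^\top\Omega U$, congruence by $\left(\begin{smallmatrix}I&0\\U&I\end{smallmatrix}\right)$ turns $Q\succeq0$ into
$$\begin{pmatrix}W+U^\top E_KU&*\\E_KU&\Omega+E_K\end{pmatrix}\succeq0. \tag{5}$$
Let $\mathcal C_0$ be the set of $W$ that satisfy (5) for some $K\in\mathcal K$. It is a translated slice of $\mathcal F$, so it has an LMI description with $m(\mathcal S)$ auxiliary variables. Taking $K=0$ shows that it contains every $W\succeq0$.

The matrix $U_1=-\gamma(\gamma I-N^\top DN)^{-1}\Lambda$ is invertible, $U_2=DNU_1$, and $\mathrm{col}(M,N)$ has full row rank. Hence the rows $a_i^\top$ of $U_2$ and the rows $b_j^\top$ of $MU_1$ are jointly linearly independent. Moreover,
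$$U^\top E_KU=\sum_{i,j}K_{ij}(a_ib_j^\top+b_ja_i^\top).$$

*Step 2: a chain of faces.* Let $(i,j),(i',j')$ be the $k$th crossing. By linear independence, there are vectors $z_k,z_k'$ with
$$U_2z_k=e_{i'},\quad MU_1z_k=e_j,\qquad U_2z_k'=e_i+e_{i'},\quad MU_1z_k'=e_{j'}.$$
Define
$$\mathcal C_k:=\{W\in\mathcal C_{k-1}:z_k^\top Wz_k=z_k'^\top Wz_k'=0\}.$$
This set contains $0$.

Suppose that $W$ and $K\in\mathcal K$ satisfy (5). Since $z_k^\top U^\top E_KUz_k=2K_{i'j}=0$, we have $z_k^\top Wz_k\ge0$. If equality holds, (5) forces $E_KUz_k=0$. Then $M^\top K^\top e_{i'}=0$, so $K_{i'j'}=0$. In that case
$$z_k'^\top U^\top E_KUz_k'=2(K_{ij'}+K_{i'j'})=0,$$
and hence $z_k'^\top Wz_k'\ge0$. Thus $\mathcal C_k$ is a face of a face of $\mathcal C_{k-1}$, and so is a face of $\mathcal C_{k-1}$.

*Step 3: these faces are not exposed.* Let $\varphi$ be affine, nonnegative on $\mathcal C_{k-1}$ and zero on $\mathcal C_k$. It is linear because $0\in\mathcal C_k$.

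Put $\mathcal V:=\mathrm{span}\{a_i,a_{i'},b_j,b_{j'}\}$. By disjointness, $\mathcal V$ is orthogonal to $z_l,z_l'$ for all $l<k$. Therefore $cc^\top\in\mathcal C_{k-1}$ for every $c\in\mathcal V$, and the bilinear form
$$\beta(c,c'):=\varphi(cc'^\top+c'c^\top)$$
is positive semidefinite on $\mathcal V$. The two vectors
$$a_i-b_{j'},\qquad a_{i'}-b_j-b_{j'} \tag{6}$$
are also orthogonal to $z_k$ and $z_k'$. For either vector $c$ we thus have $cc^\top\in\mathcal C_k$, so both lie in the kernel of $\beta$.

For $K=\tau e_ie_j^\top$ with $|\tau|$ small, the matrix
$$W_\tau:=-U^\top E_KU+U^\top E_K(\Omega+E_K)^{-1}E_KU$$
satisfies (5). It annihilates $\mathcal V^\perp$, so it belongs to $\mathcal C_{k-1}$. Hence
$$0\le\varphi(W_\tau)=-\tau\beta(a_i,b_j)+O(\tau^2)$$
for both signs of $\tau$, which gives $\beta(a_i,b_j)=0$. In the same way, $\beta(a_{i'},b_{j'})=0$.

By (6), these equations read $\beta(b_{j'},b_j)=0$ and $\beta(b_j+b_{j'},b_{j'})=0$. Consequently $\varphi(b_{j'}b_{j'}^\top)=0$. However, $b_{j'}b_{j'}^\top\in\mathcal C_{k-1}\setminus\mathcal C_k$, since $b_{j'}^\top z_k'=1$. So $\varphi$ does not expose $\mathcal C_k$, and Lemma 5 applies. ∎

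These lemmas give our first main result.

**Theorem 7.** *Let $r>0$, let $\mathbb P_0$ have finite second moments, and let $\mathcal S$ be any pattern.*

*(i) For every nested $\mathcal S_0\subseteq\mathcal S$,*
$$V^\star=\min\big\{\gamma(r^2-\mathrm{Tr}\,\Sigma_0)+\mathrm{Tr}\,X:\ Q_l\succeq0,\ l=0,\dots,q\big\}, \tag{7}$$
*where the variables are $\gamma$, $X$ and the gains in $\mathcal S\setminus\mathcal S_0$. The minimum is attained. From any minimiser, (4) and $g=-(KM-N)\mu_0$ give an optimal controller for (1).*

*(ii) Let $\nu(\mathcal S)$ be the largest number of disjoint crossings. Under Assumption 1,*
$$\nu(\mathcal S)\le m(\mathcal S)\le\min\{|\mathcal S\setminus\mathcal S_0|:\mathcal S_0\subseteq\mathcal S\text{ nested}\}.$$
*In particular, $\mathcal F$ is then a spectrahedron if and only if $\mathcal S$ is nested.*

*(iii) For a delay pattern with bound $d$, program (7) can be chosen to have at most $T+1$ LMIs and at most $d\,n_un_yT$ gains. If the pattern is not nested and Assumption 1 holds, then*
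$$T-2d+2\le m(\mathcal S)\le d\,n_un_yT.$$

**Proof.** Part (i) follows from Lemmas 2 and 4, and part (ii) from Lemmas 4 and 6.

For (iii), let $\mathcal S_0$ consist of all blocks $(t,s)$ with $s\le t-d$. It is nested, has at most $T$ distinct row supports, and omits at most $d\,n_un_yT$ positions of $\mathcal S$.

Now take a crossing whose two positions have times $(t,s)$ and $(t',s')$. Causality gives $t\ge s$ and $t'\ge s'$. The two forbidden positions give $t-s'\le d-1$ and $t'-s\le d-1$. Hence $(t-s)+(t'-s')\le2d-2$, and any two of the four times differ by at most $2d-2$. At least $T-2d+2$ time shifts of the crossing therefore fit within the horizon.

Rows of the same input channel have nested supports, and so do columns of the same output channel. A crossing must therefore use two different input channels and two different output channels. Its time shifts are consequently disjoint, and (ii) applies. ∎

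*Remark.* For $d=0$, no gain remains, and the LMIs in (7) are the non-strict versions of those in Yan and Scherer (2025, Theorem 11). For $d\ge1$ and the subpattern used in (iii), each retained gain occurs in at most $d$ consecutive LMIs. Their proposed consensus decomposition therefore carries over. Splitting a delayed controller into a recent local part and a common part is a familiar device in $\mathcal H_2$ and $\mathcal H_\infty$ control (Lamperski and Doyle, 2015; Matni, 2014).

*Remark.* Grone et al. (1984) show that principal submatrix tests can fail for non-chordal completion problems. Lemma 6 applies to every LMI description of $\mathcal F$, for each plant satisfying Assumption 1. It does not concern programs that merely have the same optimal value.

### 4.3 Elimination of the Decision Variable $X$

Program (7) still contains the $\Theta(T^2)$ entries of $X$. To obtain a complexity bound, we return to (3) and remove $X$ instead. Lemmas 1 and 2 give
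$$V^\star=\inf_{0<\theta<1}\ \min_{K\in\mathcal K}\|\mathcal A_\theta(\Theta(K))\|^2. \tag{8}$$

Throughout this subsection, $\mathcal S$ is a delay pattern, $T\ge2$, and $n_x,n_u,n_y,d$ are fixed. We count exact real arithmetic operations, including scalar roots. A linear solve, Cholesky factorisation or singular value decomposition of order $k$ counts as $O(k^3)$ operations.

Let $\mathcal T_d$ be the space of matrices supported on the blocks with $s\le t-d$. Both $\mathcal T_d$ and $\mathcal T_0$ are invariant under multiplication on either side by lower triangular matrices. We use the variable $Y=\Delta K$, so that
$$\mathcal T_d\subseteq\mathcal Y:=\Delta\mathcal K\subseteq\mathcal T_0.$$
Fix $\theta$, and put $\Phi:=r(1-\theta)^{-1/2}M$ and $\Psi:=\theta^{-1/2}M\Lambda$. The norm $|Y|:=\|\mathcal A_\theta(YM)\|$ satisfies
$$\max\{\|Y\Phi\|,\|Y\Psi\|_F\}\le|Y|\le\|Y\Phi\|+\|Y\Psi\|_F. \tag{9}$$

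The weights $\Phi$ and $\Psi$ can be arbitrarily ill-conditioned relative to each other. We show that $O(\log T)$ triangular changes of variables nevertheless describe the unit ball on $\mathcal T_0$, up to a logarithmic factor. Let $\ell:=\lceil\log_4N_u\rceil$. For $j=0,\dots,\ell$, let $L_j$ be the Cholesky factor of $\Phi\Phi^\top+4^j\Psi\Psi^\top$, and put
$$\mathcal B_j:=\{Z\in\mathbb R^{N_u\times N_y}:\|Z\|\le1,\ \|Z\|_F\le2^j\}.$$
The Cholesky multipliers in the next proof play the role of the outer-function cut-offs used in the interpolation of Hardy spaces and triangular matrices (Pisier, 1992; Bourgain, 1992).

**Lemma 8.** *If $Z\in\mathcal B_j$, then $|ZL_j^{-1}|\le2$. Conversely, every $Y\in\mathcal T_0$ with $|Y|\le1$ has a decomposition*
$$Y=\sum_{j=0}^\ell Z_jL_j^{-1},\qquad Z_j\in\mathcal T_0\cap4\mathcal B_j.$$

**Proof.** The first claim follows from (9), $\|L_j^{-1}\Phi\|\le1$ and $\|L_j^{-1}\Psi\|\le2^{-j}$.

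For the second, put $E:=Y\Psi$. Then $\|E\|_F\le1$ and $\|Y\Phi\|\le1$. For $1\le j\le\ell$, let $R_j$ be the inverse of the Cholesky factor of $I+4^jEE^\top$. Set $R_0:=I$ and $R_{\ell+1}:=0$. We claim that, for $0\le j\le\ell+1$,
$$\|R_j\|\le1,\qquad\|R_jE\|\le2^{-j},\qquad\|I-R_j\|_F\le2^j. \tag{10}$$
The two end cases follow from $\|E\|\le1$ and $N_u\le4^\ell$. In the other cases, $R_j(I+4^jEE^\top)R_j^\top=I$ gives the first two bounds. Since $R_j$ is a triangular contraction with positive diagonal,
$$\|I-R_j\|_F^2\le2\,\mathrm{Tr}(I-R_j)\le-2\ln\det R_j=\ln\det(I+4^jEE^\top)\le4^j.$$

Now put $Z_j:=(R_j-R_{j+1})YL_j\in\mathcal T_0$. The required sum telescopes to $Y$. The matrix $Z_j$ has the same nonzero singular values as
$$(R_j-R_{j+1})\begin{pmatrix}Y\Phi&\ 2^jE\end{pmatrix}.$$
By (10), the two blocks of this product have spectral norms at most $2$ and $3/2$. Their Frobenius norms are at most $3\cdot2^j$ and $2\cdot2^j$. Hence $\|Z_j\|\le5/2$ and $\|Z_j\|_F\le\sqrt{13}\,2^j$. ∎

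This decomposition yields search directions whose quality does not depend on the data.

**Lemma 9.** *There is an $\alpha=O(\log^2T)$, depending only on $T$, $d$ and the stage dimensions, with the following property. Given $\Gamma$, one can compute in $O(T^3\log^3T)$ operations a matrix $\hat Y\in\mathcal Y$ with $|\hat Y|\le1$ and*
$$\langle\Gamma,\hat Y\rangle\ge\sigma/\alpha,\qquad\sigma:=\max\{\langle\Gamma,Y\rangle:Y\in\mathcal Y,\ |Y|\le1\}.$$

**Proof.** Let $\Pi$ be the entrywise truncation onto $\mathcal T_d$. It does not increase the Frobenius norm. It increases the spectral norm by at most the factor $\kappa:=1+\lceil\log_2T\rceil$ (cf. Kwapień and Pełczyński, 1970). Indeed, dyadic splitting partitions the triangle into $\kappa$ families of rectangles with disjoint rows and columns, and restriction to each family is a contraction.

Call a matrix *banded* if it is supported on the blocks with $0\le t-s<d$. Counting entries in each row and column shows that a banded matrix satisfies $\|Z\|\le\kappa'\|Z\|_{\max}$, where $\kappa':=d\sqrt{n_un_y}$. Put $\Gamma_j:=\Gamma L_j^{-\top}$.

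*The common part.* Let $Z_j'$ maximise $\langle\Pi\Gamma_j,Z\rangle$ over $\mathcal B_j$, with value $\sigma_j$. This takes one singular value decomposition. The maximiser keeps the singular vectors of $\Pi\Gamma_j$ and replaces each positive singular value $s$ by $\min\{1,\tau s\}$, with $\tau$ as large as the Frobenius bound permits.

*The local part.* Let $\mathcal H$ be the space of tuples $z=(Z_0,\dots,Z_\ell)$ of banded matrices with $\sum_jZ_jL_j^{-1}\in\mathcal Y$. It is defined by $O(T)$ linear equations in $k=O(T\log T)$ entries. Put
$$\omega(z):=\max_j\max\{\|Z_j\|_{\max},2^{-j}\|Z_j\|_F\},\qquad\psi(z):=\sum_j\langle\Gamma_j,Z_j\rangle.$$
Then $k^{-1/2}\|z\|\le\omega(z)\le\|z\|$, where $\|z\|$ is the Euclidean norm of the entries. Let $\sigma'$ be the maximum of $\psi$ over $\{z\in\mathcal H:\omega(z)\le1\}$. We find a point $(Z_j'')$ of this set with value at least $\sigma'/2$.

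If $\psi$ vanishes on $\mathcal H$, take zero; this covers $d=0$. Otherwise, minimise $\omega$ over $\{z\in\mathcal H:\psi(z)=1\}$, where its minimum is $\omega^o=1/\sigma'$. Start from the point of least Euclidean norm, which lies within $\sqrt k\,\omega^o$ of a minimiser. Take projected subgradient steps with step size $\omega(z)/2$.

Subgradients of $\omega$ have norm at most one. Whenever $\omega(z)>2\omega^o$, the squared distance to the minimiser therefore falls by at least
$$\omega(z)\big(\omega(z)-\omega^o\big)-\omega(z)^2/4>(\omega^o)^2.$$
So the best of the first $k+1$ iterates has $\omega(z)\le2\omega^o$, and its normalisation is the required point. Forming the projection and taking these steps costs $O(k^3)$.

*Combining the parts.* Apply Lemma 8 to a maximiser defining $\sigma$, and write $Z_j=\Pi Z_j+(Z_j-\Pi Z_j)$. Since $(\Pi Z_j)L_j^{-1}\in\mathcal T_d\subseteq\mathcal Y$, the tuple of remainders lies in $\mathcal H$, and its $\omega$-norm is at most 4. Hence $\sigma\le4(\sum_j\sigma_j+\sigma')$.

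The matrix
$$\tilde Y:=\sum_j(\Pi Z_j'+Z_j'')L_j^{-1}$$
lies in $\mathcal Y$ and satisfies $\langle\Gamma,\tilde Y\rangle\ge\sum_j\sigma_j+\sigma'/2\ge\sigma/8$. Also, $\Pi Z_j'+Z_j''\in(\kappa+\kappa')\mathcal B_j$, so Lemma 8 gives $|\tilde Y|\le2(\ell+1)(\kappa+\kappa')$. Dividing $\tilde Y$ by this number proves the claim with $\alpha=16(\ell+1)(\kappa+\kappa')$. ∎

We use these directions in a steepest descent method for a smoothed norm. This outer scheme follows the approach of Sherman (2013) and Kelner et al. (2014) to maximum flow.

**Theorem 10.** *Let $\mathcal S$ be a delay pattern with bound $d\ge0$, let $r>0$, and let $\mathbb P_0$ have finite second moments. For $T\ge2$ and $0<\epsilon\le1$, one can compute $K\in\mathcal K$ and $g$ with worst-case expected regret at most $(1+\epsilon)V^\star$ in*
$$O(\epsilon^{-4}T^3\log^9T)$$
*operations of the model above. The implied constant depends only on $n_x,n_u,n_y$ and $d$.*

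**Proof.** Put $\delta:=\epsilon/7$. Let $p$ be the least positive even integer with $(nN_u)^{2/p}\le1+\delta$, so that $p=O(\delta^{-1}\log T)$. For fixed $\theta$, define
$$f(Y):=\|\mathcal A_\theta(YM-\Delta N)\|_p^2.$$
This function is convex. It is positive because $K^\star\ne0$, and it is therefore differentiable. The matrix inside the norm has $nN_u$ rows, so
$$\|\mathcal A_\theta(YM-\Delta N)\|^2\le f(Y)\le(1+\delta)\|\mathcal A_\theta(YM-\Delta N)\|^2. \tag{11}$$

*Smoothness.* For $p\ge2$, Ball et al. (1994) prove that
$$\|P+P'\|_p^2+\|P-P'\|_p^2\le2\|P\|_p^2+2(p-1)\|P'\|_p^2.$$
Convexity gives $f(Y-Y')\ge f(Y)-\langle\nabla f(Y),Y'\rangle$. Also, $\|\mathcal A_\theta(Y'M)\|_p^2\le2|Y'|^2$. Together these yield
$$f(Y+Y')\le f(Y)+\langle\nabla f(Y),Y'\rangle+4p|Y'|^2. \tag{12}$$

*Initialisation.* Let $Y^o$ minimise $f$ on $\mathcal Y$, with value $f^o$. Start from the minimiser of $\|\mathcal A_\theta(YM-\Delta N)\|_F^2$ on $\mathcal Y$. Comparing Schatten norms shows that $f\le nN_uf^o$ at this point.

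To compute it, let $L$ be the Cholesky factor of $n\Phi\Phi^\top+\Psi\Psi^\top$. In the variable $YL$, the problem is an orthogonal projection onto $\mathcal YL$. This space is the orthogonal sum of $\mathcal T_d$ and a space of banded matrices defined by $O(T)$ equations in $O(T)$ entries. The projection therefore costs $O(T^3)$.

*Descent.* At the current $Y$, apply Lemma 9 to $\Gamma=-\nabla f(Y)$ and set
$$Y^+:=Y+\frac{\langle\Gamma,\hat Y\rangle}{8p}\,\hat Y.$$
By (11) and the triangle inequality, $|Y^o-Y|\le2\sqrt{f(Y)}$. Convexity then gives $\sigma\ge(f(Y)-f^o)/(2\sqrt{f(Y)})$. Hence (12) implies
$$f(Y^+)\le f(Y)-\frac{(f(Y)-f^o)^2}{64p\alpha^2f(Y)}.$$
Put $c:=128p\alpha^2$. While $f\ge2f^o$, each step multiplies $f$ by at most $1-1/(2c)$. Afterwards, the relative error $\rho=f/f^o-1$ obeys $\rho^+\le\rho-\rho^2/c$, so it is at most $c/k$ after $k$ further steps. Thus
$$\lceil2c\ln(nN_u)\rceil+\lceil c/\delta\rceil=O(\delta^{-2}\log^6T)$$
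steps give $f\le(1+\delta)f^o$.

*Cost of a gradient.* Write $\Theta=YM-\Delta N$, and put
$$z:=\theta^{-1/2}\mathrm{vec}(\Theta\Lambda),\qquad S:=\frac{r^2}{1-\theta}\Theta\Theta^\top,\qquad\mathbf S:=I_n\otimes S,\qquad b:=p/2-1.$$
Then $f^{p/2}=\mathrm{Tr}\big((\mathbf S+zz^\top)^{b+1}\big)$. Its differential is
$$(b+1)\,\mathrm{Tr}\Big((\mathbf S+zz^\top)^b\big(I_n\otimes\mathrm dS+2z\,\mathrm dz^\top\big)\Big).$$
Use the telescoping identity
$$(\mathbf S+zz^\top)^b=I_n\otimes S^b+\sum_{k=0}^{b-1}(\mathbf S+zz^\top)^kzz^\top\mathbf S^{b-1-k}.$$
Since $\mathbf S\,\mathrm{vec}(P)=\mathrm{vec}(SP)$, each successive vector in this sum costs one matrix product of order $O(T)$. Each rank-one term is evaluated through
$$\mathrm{Tr}\big(\mathrm{vec}(P)\mathrm{vec}(P')^\top(I_n\otimes\mathrm dS)\big)=\mathrm{Tr}(PP'^\top\mathrm dS).$$
The gradient therefore costs $O(pT^3)$, and no Kronecker product is formed. With Lemma 9, one descent step costs $O(\delta^{-1}T^3\log^3T)$.

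*Choice of $\theta$.* Run the method for every multiple of $\delta/2$ in $(0,1)$, and keep the output with the smallest value of $f$. For any $\theta\in(0,1)$, the interval $[\theta/(1+\delta),(\theta+\delta)/(1+\delta)]$ contains a grid point $\theta'$. This point satisfies
$$\|\mathcal A_{\theta'}(\Theta)\|^2\le(1+\delta)\|\mathcal A_\theta(\Theta)\|^2\quad\text{for all }\Theta.$$
By Lemma 1, (8) and (11), the selected gain $K=\Delta^{-1}Y$ has
$$V(\Theta(K))\le f(Y)\le(1+\delta)^3V^\star\le(1+\epsilon)V^\star.$$
Lemma 2 supplies $g$. There are $O(\delta^{-1})$ grid points, which gives the stated operation count. ∎

*Remark.* The dependence on accuracy in Theorem 10 is polynomial, whereas interior-point methods depend on $\log(1/\epsilon)$. The improvement concerns growth in $T$ at a prescribed relative accuracy. We make no claim about finite-precision behaviour or practical running times.

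## 5. EXAMPLE

Consider $n_s\ge2$ stations, each with one scalar input and one scalar output. Each station sees its own output immediately and the other outputs one step later. The plant is arbitrary, subject to Assumption 1. The gain has $n_s^2T(T-1)/2+n_sT$ free entries.

Deleting the current-time gains of all stations except the first leaves a nested pattern. Pairing the stations at each time gives $\lfloor n_s/2\rfloor T$ disjoint crossings. Theorem 7(ii) yields
$$\lfloor n_s/2\rfloor T\le m(\mathcal S)\le(n_s-1)T.$$
The elimination is thus within a factor two of the best possible for any number of stations. For two stations it is exactly optimal, with $m(\mathcal S)=T$.

*Table 1. Numbers of variables other than $(\gamma,X)$, for $T=100$.*

| Stations | Program (3) | Program (7) | Lower bound on $m(\mathcal S)$ |
|---|---|---|---|
| 2 | 20,000 | 100 | 100 |
| 4 | 79,600 | 300 | 200 |
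| 10 | 496,000 | 900 | 500 |

## 6. CONCLUSION

For affine DRRO control, the gains in any nested subpattern can be eliminated exactly, whatever the nominal distribution with finite second moments. Bounded delays leave $O(T)$ gains. Under Assumption 1, this order is necessary in every exact LMI description of the reduced feasible set, unless the delay pattern is nested. For bounded delays and fixed stage dimensions, any prescribed relative accuracy is reachable in near-cubic time, uniformly in the data. We have not determined $m(\mathcal S)$ exactly for general patterns, and we have not treated bounded supports.
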